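# How Balanced Can a Subspace Be? A Lower Bound in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang derived the recoverability of ℓ₁-minimization from the Garnaev–Gluskin inequality. In a good subspace of $\Re^n$ of codimension $q$, any $k$ coordinates carry a fraction $O(\sqrt{kL/q})$ of the ℓ₁-norm, where $L=1+\log(n/q)$. We ask whether another inequality could do better. For $n\ge 2q$, we prove a lower bound that holds for every subspace and every symmetric norm. It shows that Zhang's fraction, capped at 1, is optimal up to a power of $\log L$ for all $k\ge L$. In that range, it closes up to such a factor the known gap in the number of measurements for deterministic $(1+\varepsilon)$-approximate ℓ₁ recovery with $\varepsilon<1/6$. When $n$ is polynomial in $q$, it determines the Gelfand width of the ℓ₁-ball in every symmetric norm to the same accuracy.

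## 1 Introduction

Let $A\in\Re^{p\times n}$ and $B\in\Re^{q\times n}$ have full rank, with $p+q=n$ and $AB^T=0$. Put $\mathbb A=\mathrm{range}(A^T)$ and $\mathbb B=\mathrm{range}(B^T)=\mathbb A^\perp$. Define

$$\varepsilon_k(\mathbb A)=\max\{\|v_S\|_1:\ v\in\mathbb A,\ \|v\|_1=1,\ |S|=k\},\qquad L=1+\log(n/q).$$

Minimizing $\|A^Tx-b\|_1$ corrects all errors with at most $k$ nonzeros exactly when $\varepsilon_k(\mathbb A)<1/2$, that is, when $\mathbb A$ is strictly $k$-balanced [12]. Zhang obtained such subspaces from the following result.

**Proposition 1 (Garnaev–Gluskin [4]).** *For $1\le q<n$, some subspace of codimension $q$ satisfies $\|v\|_2\le\beta\sqrt{L/q}\,\|v\|_1$ for all its vectors $v$, where $\beta$ is an absolute constant.*

His argument is the chain

$$\|v_S\|_1\le\sqrt k\,\|v_S\|_2\le\sqrt k\,\|v\|_2\le\beta\sqrt{kL/q}\,\|v\|_1. \tag{1}$$

Linial and Novik [7] showed that (1) has the right order at the level $1/2$, and identified $\min_{\mathbb A}\varepsilon_k(\mathbb A)$ as a Gelfand number. Lower levels govern the recovery of vectors that are not exactly sparse. Suppose that some decoder $\mathcal R$ satisfies

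$$\|\mathcal R(Bh)-h\|_1\le(1+\varepsilon)\min_{|S|=k}\|h_{S^c}\|_1\quad\text{for all }h\in\Re^n. \tag{2}$$

Then $\mathcal R(0)=0$, and taking $h\in\mathbb A$ gives $\varepsilon_k(\mathbb A)\le\varepsilon$.

In this note we show that (1) is nearly optimal at all these levels once $k\ge L$. This is a special case of a result on all symmetric norms.

### 1.1 Notations

A *signed permutation* permutes coordinates and changes their signs. A norm is *symmetric* if it is invariant under signed permutations. For $a\in\Re^n$, let $d(a)$ be the largest ℓ∞-distance from a signed permutation $\pi a$ to $\mathbb B$. By duality,

$$d(a)=\max\{\langle\pi a,v\rangle:\ \pi\text{ a signed permutation},\ v\in\mathbb A,\ \|v\|_1\le1\}. \tag{3}$$

Thus $d$ is a symmetric norm, and so it is monotone in the absolute values of the entries.

For a probability measure $\nu$, we write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. The singular values of an operator are $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\cdots$, and $I(\cdot\,;\cdot)$ is mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line.

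## 2 An Optimality Result

Set $\Gamma=C_0(1+\log L)^9$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $n\ge2q$, and let $\mathbb A\subset\Re^n$ be any subspace of codimension $q$. Suppose that $u\in\Re^n$ satisfies*

$$\|u\|_1\le1,\qquad\|u\|_2\le\frac1\Gamma\sqrt{\frac Lq},\qquad\|u\|_\infty\le\frac1{\Gamma\sqrt q}. \tag{4}$$

*Then for every symmetric norm $\|\cdot\|$ there is $v\in\mathbb A$ with $\|v\|_1=1$ and $\|v\|\ge\|u\|/6$.*

Take as the norm the sum of the $k$ largest absolute values, and let $u$ have $k$ equal nonzero entries. This gives the following.

**Corollary 1.** *If $n\ge2q$ and $1\le k\le n$, every subspace of codimension $q$ satisfies*

$$\varepsilon_k(\mathbb A)\ge\frac16\min\Big\{1,\ \frac1\Gamma\sqrt{\frac{k\min(k,L)}q}\Big\}.$$

*In particular, (2) with $\varepsilon<1/6$ and $n\ge 2q$ requires*

$$q\ge\frac{k\min(k,L)}{36\,\Gamma^2\varepsilon^2}. \tag{5}$$

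For $k\ge L$, this matches (1) up to a factor $C\Gamma$ that depends on neither $k$ nor $\varepsilon$. For example, if $k\ge\log n$ and $q\le n^{0.99}$, then (5) reads $q\ge ck\log n/(\varepsilon^2(\log\log n)^{18})$ for large $n$.

The best published bounds that we know for (2) are the upper bound $O(k\log(n/k)/\varepsilon^2)$ of Indyk and Ružić [5] and the lower bound $\Omega(k/\varepsilon^2+k\log(\varepsilon n/k)/\varepsilon)$ of Nelson, Nguyễn and Woodruff [8]. For $k=1$, the Hadamard-power method [1] (see also [6]) combines $\varepsilon^{-2}$ with the logarithm but loses a factor $\log(1/\varepsilon)$. That loss is the whole logarithm when $\varepsilon$ is a negative power of $n$. We use the method only in the marginal case where $q$ is tiny.

The main work takes place in $\mathbb B$ and is contained in the next lemma.

**Lemma 1.** *Let $\lambda=\log L$. Assume that $L$ exceeds an absolute constant $L_0$, that $q\ge e^{8\lambda^2}$, and that the positive integers $s,b$ satisfy $s\le L/(600\lambda^2)$ and $sb\le q$. Let $a\in\Re^b$ have all entries at least 5, and let $a^{(s)}\in\Re^n$ consist of $s$ copies of $a$ followed by zeros. If $d(a^{(s)})\le1$, then*

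$$\|a\|_2\le C\lambda^8\sqrt q/s.$$

Averaging over independent signs gives only a bound of order $\sqrt{q/s}$. The additional factor $\sqrt s$ is what produces the logarithm in Theorem 1.

## 3 A Proof

### 3.1 Reduction to Lemma 1

We may assume that $u$ is nonzero, nonnegative and nonincreasing. Choose a nonnegative, nonincreasing $a$ in the dual unit ball with $\langle a,u\rangle=\|u\|$. By (3), it suffices to prove $\langle a,u\rangle\le6d(a)$.

Rescale so that $d(a)=1$, and let $k$ be the number of entries of $a$ exceeding 5. Any $q+1$ coordinates support a nonzero vector of $\mathbb A$, so $a_{q+1}\le1$ and $k\le q$. The entries after the $k$-th contribute at most 5. It remains to show that

$$\sum_{i\le k}a_iu_i\le1. \tag{6}$$

*Case 1: $L\le L_0$.* We argue as in [8]. Let $v$ be the orthogonal projection onto $\mathbb A$ of a random signed permutation $\pi a$. Then $\mathbb E\langle\pi a,v\rangle=(p/n)\|a\|_2^2$ and $\|v\|_1\le\sqrt n\|a\|_2$. Hence $\|a\|_2\le2\sqrt n\le C\sqrt{q/L}$, and (6) follows from (4).

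*Case 2: $L>L_0$ and $q<e^{8\lambda^2}$.* We adapt [1]. Fix $i\le k$, put $\eta=1/(a_i-1)<1/4$, and choose $i$ disjoint groups of $m=\lfloor n/i\rfloor$ coordinates. For each transversal $S$ of these groups, some $f_S\in\mathbb B$ is within $1/a_i$ of the indicator of $S$. For an integer $t\ge1$, consider the matrix indexed by pairs of transversals with entries

$$\prod_{j\in S'}f_S(j)^t\Big/\prod_{j\in S}f_S(j)^t .$$

Its diagonal entries are 1, and its rows have squared norm at most $(1+m\eta^{2t})^i$. Its rank is at most $\binom{q+it}{it}$, since the numerators are polynomials of degree $it$ in $f_S\in\mathbb B$. The rank is also at least the squared trace divided by the squared Frobenius norm. Therefore

$$\big[e(1+q/(it))\big]^t\ge(m^{-1}+\eta^{2t})^{-1}. \tag{7}$$

With $t=1$ and $n\ge8eq$, this gives $\eta^2\ge i/(4eq)\ge1/m$. Now take the largest $t$ with $\eta^{2t}\ge1/m$. Then $t\ge cL/\log(2q)$, and (7) gives $q/(it)\ge\eta^{-2}/(4e)$. So $a_i^2\le Cq\log(2q)/(iL)$. Summing, $\sum_{i\le k}a_i^2\le C\lambda^4q/L$, which implies (6).

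*Case 3: $L>L_0$ and $q\ge e^{8\lambda^2}$.* Let $s_0=\lfloor L/(600\lambda^2)\rfloor$. For $s\le\min(s_0,k)$, monotonicity of $d$ lets us apply Lemma 1 to $(a_s,a_{2s},\dots,a_{bs})$ with $b=\lfloor k/s\rfloor$. In particular $a_s\le C\lambda^8\sqrt q/s$. Summing these bounds, and then using the full conclusion for $s=s_0$, we obtain

$$\sum_{i\le\min(s_0,k)}a_i\le C\lambda^9\sqrt q,\qquad\sum_{s_0<i\le k}a_i^2\le\frac{C\lambda^{16}q}{s_0}\le\frac{C\lambda^{18}q}L.$$

Together with (4), these imply (6). □

The rest of this section proves Lemma 1. We use without comment that $L$ is large. Put $D=\|a\|_2$ and

$$m=\lceil5\lambda\rceil,\quad M=ms,\quad T=24m\lambda,\quad\ell=\lceil7\lambda^2\rceil,\quad t=8mT\ell^2,\quad\delta=e^{-4\lambda^2}.$$

Then $M\le L/(100\lambda)$ and $t\le C\lambda^7$.

We will approximate a sum of $s$ random copies of $a$ by a vector of $\mathbb B$ and linearize the error. We then bias the copies in favor of a hidden coordinate until further bias has little effect. This bounds the singular values of the linearized error under the posterior law of that coordinate. A suitable weighting of the coordinates transfers the bound to the prior law, where a trace computation finishes the proof.

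### 3.2 Weighting the coordinates

For a probability vector $\nu$ on $\{1,\dots,n\}$, define a quadratic form on $\mathbb B$ by

$$Q_\nu(f)=\sum_j\Big(\nu_j+\frac1{nL^2}\Big)f_j^2 .$$

The next lemma combines a determinant extremal problem, as in Lewis' position [10], with the conditioning idea of correlation rounding [11].

**Lemma 2.** *There is a probability vector $\mu$ with $0<\mu_j\le e^{-L/2}/q$ and the following property. Let $j\sim\mu$, let $z$ be any finitely valued random variable, and let $\mu_z$ be the law of $j$ given $z$. The expected number of eigenvalues of $Q_{\mu_z}$ relative to $Q_\mu$ that lie below $1/4$ is at most $12\lambda q\,I(j;z)/L$.*

*Proof.* Put $\kappa=L/(6\lambda q)$, and let $\mu$ minimize

$$\Psi(\nu)=\sum_j\nu_j\log(n\nu_j)+\kappa\log\det Q_\nu ,$$

computed in a basis of $\mathbb B$ that is orthonormal for the uniform measure. Comparison with the uniform measure gives $\sum_j\mu_j\log(n\mu_j)\le\kappa q\log(1+L^2)$.

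The entropy has infinite slope at the boundary, so all $\mu_j$ are positive. By stationarity, $\log(n\mu_j)+\kappa k_j$ is constant in $j$, where $k_j=\max\{f_j^2:f\in\mathbb B,\ Q_\mu(f)\le1\}$. Since $\sum_j\mu_jk_j\le q$, this constant is at most $\kappa q(1+\log(1+L^2))\le L/2-1$. As $n=qe^{L-1}$, the bound on $\mu_j$ follows.

Let $\gamma_1,\dots,\gamma_q$ be the relative eigenvalues. We have $\mathbb E\sum_i\gamma_i=q$ and $\mathbb E\Psi(\mu_z)\ge\Psi(\mu)$. Hence

$$I(j;z)\ge\kappa\,\mathbb E\sum_i(\gamma_i-1-\log\gamma_i).$$

Every term is nonnegative, and it exceeds $1/2$ when $\gamma_i<1/4$. □

### 3.3 Linearizing the error

Let $K=\lceil e^{L/4}\rceil$. Since $\max_j\mu_j\le1/(2Kb)$, we can partition the coordinates into $Kb$ classes, each of $\mu$-mass at least $1/(2Kb)$. Arrange them in $K$ groups of $b$ classes.

Draw a random vector $\omega$ as follows. Choose a group uniformly. From each of its classes choose one coordinate, with probability proportional to $\mu$. Place the entries of $a$ on these coordinates in uniformly random order and with independent random signs. Let $P$ be the law of $\omega$, and let $\Omega$ be its finite support. By construction,

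$$\mathbb E_\omega\langle\omega,f\rangle^2\le2D^2\|f\|_\mu^2. \tag{8}$$

Let $X=\Omega\times\{\pm1\}$, and let $P_0$ be the product of $P$ and the uniform law on signs. A point of $X^s$ has *slots* $x_l=(\omega_l,\sigma_l)$. We measure remainders by

$$|||y|||=\min_{f\in\mathbb B}\big(\|f\|_\mu+\|y-f\|_\infty\big),\qquad\Delta_\tau(y)=\min_{\|y'\|_\infty\le\tau}|||y-y'|||.$$

The first function is a norm. The second is convex, and $\Delta_{\rho\tau}(\rho y)=\rho\Delta_\tau(y)$ for $\rho>0$.

**Lemma 3.** *There are vectors $N_\omega\in\Re^n$, $\omega\in\Omega$, with $\|N_\omega\|_\infty\le2$ and $w_\omega:=\omega-N_\omega\in\mathbb B$, such that under $P_0^s$*

$$\mathbb E\,\Delta_{4\ell^2}\Big(\sum_{l\le s}\sigma_lN_{\omega_l}\Big)^2\le\delta^2 .$$

*Proof.* We follow the idea of Pisier's bound on the Rademacher projection [10]. Let $N(x)$ be the error of a best ℓ∞-approximation to $\sum_l\sigma_l\omega_l$ from $\mathbb B$, chosen as an odd function of this sum. Always $\|N\|_\infty\le s$. Moreover, $\|N\|_\infty\le1$ unless two slots use the same group. This exceptional event has probability at most $s^2/K$, even given one slot. So $N_\omega=\mathbb E[N(x)\mid x_1=(\omega,1)]$ has the first two properties.

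Let $N=\sum_iN^{=i}$ be the orthogonal decomposition by degree on the product space [9, Chapter 8]. Then $N^{=1}=\sum_l\sigma_lN_{\omega_l}$, and $N^{=i}$ takes values in $\mathbb B$ for $i\ge2$. For $0\le\rho\le1$, the noise operator $\mathcal T_\rho N=\sum_i\rho^iN^{=i}$ is an averaging operator that preserves $P_0^s$.

Markov's inequality gives $|F'(0)|\le4\ell^2\max_{[0,1/2]}|F|$ for polynomials $F$ of degree at most $\ell$. By the Hahn–Banach theorem, a signed measure $\vartheta$ on $[0,1/2]$ of total variation at most $4\ell^2$ represents this functional. Thus

$$N^{=1}=\int\mathcal T_\rho N\,d\vartheta(\rho)-\sum_{i>\ell}c_iN^{=i},\qquad|c_i|\le4\ell^22^{-\ell}.$$

The last sum lies in $\mathbb B$, and its $\mu$-norm has root mean square at most $4\ell^22^{-\ell}s$. In the integral, split $N$ according to the exceptional event. One part has ℓ∞-norm at most $4\ell^2$. The ℓ∞-norm of the other has root mean square at most $4\ell^2s^2/\sqrt K$. The two remainders add up to less than $\delta$. □

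### 3.4 Biased samples

We need a version of Lemma 3 for samples that are not drawn from $P_0$. Let $\theta$ be a finitely valued random parameter that determines a positive density $g$ with respect to $P_0$. Given $\theta$, draw the $M$ slots of $x\in X^M$ independently from $gP_0$. View them as blocks $0,\dots,m-1$ of $s$ slots each. Block 0 consists of $(\omega_l,\sigma_l)_{l\le s}$.

Let $\pi^i_l(\omega)$ be the conditional density, with respect to $P$, of the $l$-th vector of block $i$ given the preceding vectors of that block. Neither $\theta$ nor the signs $\sigma$ are conditioned on. Set

$$\chi^i_l=\min(1,T/\pi^i_l),\qquad\psi_l=\chi^0_l\sum_{i=0}^{m-1}\prod_{i'=1}^{i}(1-\chi^{i'}_l).$$

The factor $\chi_l^0$ damps vectors that have become too likely, and the sum compensates for this damping on average. Let $\bar\sigma_l$ be the conditional mean of $\sigma_l$ given all $M$ vectors and $\sigma_1,\dots,\sigma_{l-1}$. Define

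$$V(x)=\sum_{l\le s}\psi_l(\omega_l)(\sigma_l-\bar\sigma_l)N_{\omega_l},\qquad J(x)=\{\omega:\pi^i_l(\omega)\le T\text{ for all }i,l\}.$$

**Lemma 4.** *We have $\mathbb E\,\Delta_t(V)^2\le(2mT\delta)^2$ and $\mathbb E\,P(\Omega\setminus J(x))\le m/T$. Furthermore, with $p_l=\mathbb E[\chi^0_l(\omega)\mid\theta]$,*

$$\mathbb E[\psi_l(\omega)\mid\theta]=1-(1-p_l)^m,\qquad\Pr(\omega\in J(x)\mid\theta)\le p_l^m. \tag{9}$$

*Proof.* Given $\theta$, the blocks are independent and identically distributed. This gives (9).

For fixed $i$ and $\omega$, the quantity $\pi^i_l(\omega)$ is a posterior mean of $\frac12(g(\omega,1)+g(\omega,-1))$. It is therefore a nonnegative martingale in $l$. Its average over $\omega$ is 1, so the maximal inequality gives the bound on $J$.

For the first claim, we make a sequence of replacements, none of which decreases the expectation of a convex function of $V$. Let $\xi_l$ be fresh independent signs. Condition on all vectors, and replace $\sigma_l-\bar\sigma_l$ by $2\xi_l$ for $l=s,\dots,1$. This is allowed because $\sigma_l-\bar\sigma_l$ is a martingale difference with values in $[-2,2]$. By the contraction principle, we may next replace $\psi_l$ by $m\chi^0_l$.

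Given the vectors, let $\iota_l\in\{0,1\}$ be independent with means $\chi^0_l(\omega_l)/T$. Jensen's inequality lets us pass to

$$2mT\sum_l\iota_l\xi_lN_{\omega_l}.$$

Put $\omega'_l=\omega_l$ if $\iota_l=1$. Otherwise draw $\omega_l'$ from the law proportional to $(1-\chi^0_l\pi^0_l/T)P$. Given everything generated in the earlier slots of this construction, $\omega'_l$ has law $P$. So the $\omega'_l$ are independent with law $P$.

Finally, Jensen's inequality in the unused signs lets us pass to $2mT\sum_l\xi_lN_{\omega'_l}$. Lemma 3 now applies. □

We next choose the bias. Fix an integer $1\le r\le q$ and put $\eta=\frac19\sqrt{r/q}$. Let $\mathcal G$ be the set of densities $g\ge8/9$ with $\|g-1\|_{P_0}^2\le2\eta^2$. For a function $\Phi$ on $X^M$, write

$$\partial_{l,\omega}\Phi(x)=\tfrac12\big[\Phi(x|_{x_l=(\omega,1)})-\Phi(x|_{x_l=(\omega,-1)})\big].$$

**Lemma 5.** *There are a finitely valued $\theta=(j,g)$, with $j\sim\mu$ and $g\in\mathcal G$, and a function $\Phi:X^M\to[-t,t]^n$ such that the associated $V$ satisfies*

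$$\mathbb E\,|||V-\Phi|||^2\le(3mT\delta)^2, \tag{10}$$

*and such that $G_\theta(\omega)=\sum_{l\le s}\mathbb E[\partial_{l,\omega}\Phi(x)_j\mid\theta]$ satisfies $\|G_\theta\|_P\le4t/\eta$ almost surely.*

*Proof.* First let $\varphi:X^M\to[-t,t]$ be any function that ignores the signs outside block 0. Write $\mathbb E_g$ for integration against $(gP_0)^M$, which is a polynomial in $g$. Put $G_g(\omega)=\sum_{l\le s}\mathbb E_g\partial_{l,\omega}\varphi$. We claim that $\|G_g\|_P\le3t/\eta$ for some $g\in\mathcal G$.

For $y:\Omega\to[0,\infty)$ with $\|y\|_P\le\eta$, consider

$$g(\omega,\sigma)=1+y(\omega)-\mathbb E_Py+\sigma h(\omega),$$

where $h$ solves, on the time interval $[0,1]$,

$$\dot h=\frac{\eta\,G_g}{\max(\|G_g\|_P,\,3t/\eta)},\qquad h(0)=0.$$

The vector field is bounded and locally Lipschitz. Hence $y\mapsto\int_0^1|\dot h|$ is a continuous self-map of the compact convex set of such $y$. By Brouwer's theorem it has a fixed point. At that point $|h|\le y$, so $g\in\mathcal G$ at all times. The time derivative of $\mathbb E_g\varphi$ is $\langle\dot h,G_g\rangle_P$. If the claim failed, $\mathbb E_g\varphi$ would increase by at least $3t$, which is impossible.

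The maps $g\mapsto G_g$ are equicontinuous as $\varphi$ varies. So there is a finite set $\mathcal G_0\subset\mathcal G$ that contains, for every $\varphi$, some $g$ with $\|G_g\|_P<4t/\eta$.

Choose a continuous map $\Pi:\Re^n\to[-t,t]^n$ with $|||y-\Pi y|||\le\Delta_t(y)+\delta$. One is obtained by adding a small strictly convex term to the minimization defining $\Delta_t$.

For each $j$, choose a probability vector on $\mathcal G_0$ as the conditional law of $g$. These vectors determine $V$, then $\Phi=\Pi\circ V$, and then the functions $G_{j,g}$ associated with $\varphi=\Phi_j$. The dependence is continuous, because all densities are at least $8/9$. Update the $j$-th probability vector to be proportional to

$$\big(4t/\eta-\|G_{j,g}\|_P\big)_+,\qquad g\in\mathcal G_0.$$

Brouwer's theorem gives a fixed point, at which the bound on $G_\theta$ holds. Lemma 4 gives (10). □

### 3.5 Resampling

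The function $G_\theta$ is an expectation given the hidden parameter. The next lemma expresses such an expectation through a sample that can be generated without knowing the parameter. The price is a weight of moderate size.

**Lemma 6.** *Let $g\in\mathcal G$ and $g^+=9g-8$. Draw $z$ from $(g^+P_0)^M$. Generate $x$ by independently keeping each slot of $z$ with probability $1/9$ and otherwise redrawing it from $P_0$. Then $x$ has law $(gP_0)^M$. There is a weight $\Lambda$, depending on $g$, $x$ and the set of kept slots, such that $\mathbb E\Lambda^2\le e^{6\lambda^2}$ and, for every real function $\varphi$,*

$$\mathbb E\big(\mathbb E[\Lambda\varphi(x)\mid z]-\mathbb E\varphi(x)\big)^2\le4^{-m}\,\mathbb E\varphi(x)^2 .$$

*Proof.* The law of $x$ is immediate. Let $\zeta_l=1$ if slot $l$ is kept, and let $\zeta_l=-g^+(x_l)/8$ otherwise. These variables are independent and centered. They have variance at most 1, because $\|g^+\|_{P_0}^2\le3$. Define

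$$\Lambda=\sum_{U\subset\{1,\dots,M\},\ |U|\le m}(-1)^{|U|}\prod_{l\in U}\zeta_l .$$

By orthogonality, $\mathbb E\Lambda^2\le(M+1)^m\le e^{6\lambda^2}$.

For complex $\rho$, put $\mathcal S_\rho\varphi(z)=\mathbb E[\varphi(x)\prod_l(1-\rho\zeta_l)\mid z]$. On a single slot,

$$\mathcal S_\rho\varphi=\mathbb E_g\varphi+\frac{1-\rho}9\,(\varphi-\mathbb E_{g^+}\varphi).$$

Since $g^+\le9g$, we have $\mathrm{Var}_{g^+}\varphi\le9\,\mathrm{Var}_g\varphi$. So $\mathcal S_\rho$ is a contraction from $L_2(gP_0)$ to $L_2(g^+P_0)$ for $|\rho|\le2$, and the same holds for its tensor power.

By Cauchy's estimate, the coefficient of $\rho^i$ has operator norm at most $2^{-i}$. At $\rho=1$ the full sum is $\mathbb E\varphi(x)$, while the terms of degree at most $m$ sum to $\mathbb E[\Lambda\varphi(x)\mid z]$. □

### 3.6 Singular values and the trace

For $J\subset\Omega$, define $W_J:L_2(P)\to(\mathbb B,\|\cdot\|_\mu)$ by $W_J\varphi=\mathbb E_\omega[\varphi(\omega)1_J(\omega)w_\omega]$. Put

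$$\Xi=t\sqrt q/s+De^{-L/4}.$$

**Lemma 7.** *For each integer $1\le r\le q$, there is $J_r\subset\Omega$ with $P(\Omega\setminus J_r)\le4m/T$ and $\mathrm{sv}_{2r}(W_{J_r})\le C\,\Xi/r$.*

*Proof.* Take $\theta=(j,g)$ and $\Phi$ from Lemma 5. Given $\theta$, draw $z$ as in Lemma 6. Generate from $z$ two independent outputs $x$ and $x^\circ$, and let $J=J(x^\circ)$. The rule that generates them does not involve $\theta$. Conditioning on them, and on the kept slots, therefore leaves the law of $\theta$ given $z$ unchanged.

Regard a function of $(\omega,\theta)$ as the kernel of an operator between $L_2(P)$ and the $L_2$-space of this posterior law. Let $Y$ be the sum of the $r$ largest singular values of the kernel $1_J(\omega)N_\omega(j)$. The singular value decomposition supplies a kernel $H$, depending on $(z,x^\circ)$, whose inner product with this kernel is $Y$. It vanishes for $\omega\notin J$, has operator norm at most 1, and has Hilbert–Schmidt norm at most $\sqrt r$.

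Define

$$\varphi_\omega(x)=\sum_{l\le s}\big(\partial_{l,\omega}\Phi(x)-\psi_l(\omega)N_\omega\big).$$

Then $\|\varphi_\omega\|_\infty\le s(t+2m)\le L^2$. By (9),

$$sN_\omega(j)=G_\theta(\omega)+\sum_{l\le s}(1-p_l)^mN_\omega(j)-\mathbb E[\varphi_\omega(x)_j\mid\theta]. \tag{11}$$

Multiply by $H$ and take expectations, with $\omega\sim P$ independent of everything else. The left side becomes $s\,\mathbb EY$.

*The first two terms.* By Lemma 5, the first contributes at most $\sqrt r\cdot4t/\eta=36t\sqrt q$. By (9), $\mathbb E[1_J(\omega)(1-p_l)^{2m}]\le4^{-m}$. So the second contributes at most $2s\,2^{-m}\sqrt r\le\sqrt q$.

*The third term.* Apply Lemma 6 for each $\theta$ and $\omega$. Up to an error $2^{-m}L^2\sqrt r\le\sqrt q$, it remains to bound $|\mathbb E[H\Lambda\,\varphi_\omega(x)_j]|$.

Put $R=V-\Phi$. Changing $\sigma_l$ affects only the $l$-th summand of $V$ and the means $\bar\sigma_{l'}$ with $l'>l$. Consequently,

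$$\varphi_\omega(x)=\sum_{l\le s}c_l(\omega,x)N_{\omega_l}-R_\omega(x),\qquad|c_l|\le sm,\qquad R_\omega=\sum_{l\le s}\partial_{l,\omega}R. \tag{12}$$

Condition on $z$, $x^\circ$, $x$ and the kept slots. Each kernel $c_l(\omega,x)\cdot\Lambda N_{\omega_l}(j)$ then has rank one. Since $H$ has operator norm at most 1, the first sum in (12) contributes at most $2s^2m\,e^{3\lambda^2}\le\sqrt q$ in expectation.

Redrawing one slot of $x$ from $P_0$ multiplies its density by at most $9/8$. Hence (10) gives $\mathbb E|||R_\omega|||^2\le(L^2\delta)^2$. Write $R_\omega=f_\omega+y_\omega$, where $f_\omega\in\mathbb B$ and $\|f_\omega\|_\mu+\|y_\omega\|_\infty=|||R_\omega|||$. Expand $f_\omega$ in a $\mu$-orthonormal basis $b_1,\dots,b_q$ of $\mathbb B$. Using the operator norm of $H$ for $f_\omega$ and its Hilbert–Schmidt norm for $y_\omega$, we bound the conditional contribution of $R_\omega$ by

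$$\big(\mathbb E_\omega\|f_\omega\|_\mu^2\big)^{1/2}\Big(\mathbb E_{\theta|z}\,\Lambda^2\sum_ib_i(j)^2\Big)^{1/2}+\sqrt r\,\big(\mathbb E_\omega\|y_\omega\|_\infty^2\big)^{1/2}\big(\mathbb E_{\theta|z}\,\Lambda^2\big)^{1/2}.$$

We have $\mathbb E[\Lambda^2\mid\theta]\le e^{6\lambda^2}$ and $\mathbb E\sum_ib_i(j)^2=q$. By the Cauchy–Schwarz inequality, the display has expectation at most $2L^2\delta e^{3\lambda^2}\sqrt q\le\sqrt q$. Altogether,

$$\mathbb EY\le Ct\sqrt q/s. \tag{13}$$

*Returning to the prior.* Let $Y'$ be the sum of the $r$ largest singular values of $W_J$ when $\mathbb B$ carries the form $Q_{\mu_z}$. There are two differences between $Y'$ and $Y$.

First, $w_\omega=\omega-N_\omega$, and the kernel $\omega(j)$ has expected squared Hilbert–Schmidt norm at most $2D^2\max_j\mu_j$. Second, $Q_{\mu_z}$ includes a uniform measure of mass $L^{-2}$, on which $N$ has Hilbert–Schmidt norm at most $2/L$. Each difference costs at most $\sqrt q$ times its Hilbert–Schmidt norm. So (13) and Lemma 2 give $\mathbb EY'\le C\,\Xi$.

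Bounding relative entropy by the χ²-divergence gives

$$I(j;z)\le M\max_{g\in\mathcal G}\|g^+-1\|_{P_0}^2\le2Mr/q.$$

By Lemma 2, the expected number of relative eigenvalues below $1/4$ is at most $24\lambda Mr/L\le r/4$. Markov's inequality and Lemma 4 now give an outcome in which this number is at most $r$, $P(\Omega\setminus J)\le4m/T$, and $Y'\le4\,\mathbb EY'$.

For this outcome, the identity map from $(\mathbb B,Q_{\mu_z})$ to $(\mathbb B,Q_\mu)$ has $\mathrm{sv}_{r+1}\le2$. Since $\|f\|_\mu^2\le Q_\mu(f)$, the product inequality for singular values yields $\mathrm{sv}_{2r}(W_J)\le2Y'/r$. □

*Proof of Lemma 1.* Let $r$ run over the powers of 2 in $[q/L^2,q]$. There are at most $3\lambda$ of them. So $J=\bigcap_rJ_r$ has $P(J)\ge1/2$, and $W_J$ inherits all the bounds of Lemma 7.

The Hilbert–Schmidt norm of $W_J$ is at most $2+De^{-L/4}/\sqrt q$. Hence its singular values of index at most $4q/L^2$ sum to at most $C\,\Xi$. By Lemma 7, so do those with index in each interval $(2r,4r]$. The nuclear norm of $W_J$ is therefore at most $C\lambda\Xi$.

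Define $U:\mathbb B\to L_2(P)$ by $(Uf)(\omega)=\langle\omega,f\rangle$. By (8), its norm is at most $\sqrt2D$. The entries of $a$ are at least 5, so $\langle\omega,w_\omega\rangle\ge D^2-2\|a\|_1\ge D^2/2$. Thus

$$D^2/4\le\mathbb E_\omega\big[1_J(\omega)\langle\omega,w_\omega\rangle\big]=\mathrm{tr}(UW_J)\le CD\lambda\big(t\sqrt q/s+De^{-L/4}\big).$$

The last term is absorbed into the left side. Since $t\le C\lambda^7$, we obtain $D\le C\lambda^8\sqrt q/s$. This proves Lemma 1, and with it Theorem 1. □

## 4 Widths in Different Norms

For a symmetric norm, the Gelfand width of the ℓ₁-ball is

$$w=\min_{\operatorname{codim}\mathbb A=q}\ \max_{v\in\mathbb A,\ \|v\|_1=1}\|v\|.$$

We compare it with the elementary quantity

$$w^*=\max\big\{\|u\|:\ \|u\|_1\le1,\ \ \|u\|_2\le\sqrt{L/q},\ \ \|u\|_\infty\le1/\sqrt q\,\big\}.$$

**Theorem 2.** *If $2q\le n\le q^\gamma$, then every symmetric norm satisfies*

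$$\frac{w^*}{6\Gamma}\le w\le C\gamma\,w^*.$$

*A single subspace attains the upper bound for all symmetric norms at once.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound we may assume $q\ge8$, and we use the standard Reed–Solomon construction [2, 8].

Choose a prime $\rho$ with $q/8\le\rho^2\le q/2$. Index the coordinates by distinct polynomials over $\mathbb F_\rho$ of degree at most $t=\lceil\log n/\log\rho\rceil\le C\gamma$. For each point of $\mathbb F_\rho^2$, require that the coordinates whose graphs pass through it sum to zero. Two graphs share at most $t$ points. Adding the equations along the $i$-th graph therefore gives $\rho|v_i|\le t\|v\|_1$.

Intersect this subspace with one of codimension $\lfloor q/2\rfloor$ from Proposition 1, and pass to a subspace of codimension exactly $q$. Every $v$ in it with $\|v\|_1=1$ satisfies the three constraints defining $w^*$ after division by $C\gamma$. □

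Table 1 lists $w^*$ for the norms that occur in (1) and for ℓ_r. The first row is exact. The other two hold up to absolute constants when $L\le\sqrt q$. For earlier bounds in ℓ_r, see [3].

**Table 1: The quantity $w^*$ for different norms**

| Norm | $w^*$ |
|---|---|
| ℓ₁-norm of the $k$ largest entries | $\min\{1,\sqrt{k\min(k,L)/q}\}$ |
| ℓ₂-norm of the $k$ largest entries | $\sqrt{\min(k,L)/q}$ |
| ℓ_r-norm, $2\le r\le\infty$ | $L^{1/r}/\sqrt q$ |

The first row also has a meaning on the side of $\mathbb B$. Zhang calls $\mathbb B$ *$k$-thick* if it meets every $(n-k)$-face of the unit cube. By (3), it passes within ℓ∞-distance $\varepsilon$ of the *center* of every such face exactly when $\varepsilon_k(\mathbb A)\le\varepsilon$. So, for $\varepsilon<1/6$ and $n\ge2q$, inequality (5) bounds the dimension of any subspace that is thick in this stronger sense.

## 5 Concluding Remarks

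When $n$ is polynomial in $q$ and at least $2q$, every symmetric-norm inequality $\|v\|\le w\|v\|_1$ that holds on some subspace of codimension $q$ follows, up to a power of $\log L$, from two known ones. They are the Garnaev–Gluskin inequality and the bound $\|v\|_\infty\le C\gamma\|v\|_1/\sqrt q$. For balancedness with $k\ge L$, the first alone is nearly optimal for every $n\ge2q$.

We have not removed the factor $\Gamma$, and we have not tried to optimize its exponent. Our constants are too large to say anything about the number 384 in [12]. Finally, when $k<L$ and $n$ is superpolynomial in $q$, we do not claim a matching upper bound.
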